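\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{Cor}{Corollary}
\newtheorem{con}{Conjecture}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{Quantum Max-Flow Min-Cut theorem for identical tensors\\ in large dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calegari, Freedman and Walker conjectured that a network with the same generic tensor at every vertex and dimension $N$ on every edge has rank $N^{MC}$, where $MC$ is the minimum cut. The conjecture is known to fail on the $4$-cycle for all $N\equiv 2,3\pmod 4$, and Hastings showed that it always holds up to a factor $1-o(1)$. We prove that, for every network, it holds exactly for all sufficiently large $N\equiv 0,1\pmod 4$, with a threshold that depends on the network. We also decide it for all sufficiently large $N$ in the other two residue classes. It fails precisely when a piece of the network between two consecutive minimum cuts has an explicit parity obstruction, which requires a symmetry exchanging the inputs and outputs of that piece. As an application, we find the generic Schmidt rank, across every bipartition, of translation-invariant matrix product states on a cycle whose bond and physical dimensions are equal and sufficiently large.
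\end{abstract}

\section{Introduction}

By the theorem of Ford and Fulkerson, cuts are the only obstacle to sending flow through a classical network \cite{FF56}. A tensor network defines a linear map from its inputs to its outputs, and every cut bounds the rank of this map. The quantum max-flow min-cut problem asks what other obstacles there are.

Calegari et al. conjectured that there are none when all edges have the same dimension $N$, even if all vertices must carry the same tensor \cite{CFW10}. Cui et al. distinguished version I of the problem, with independent tensors, from version II, with repeated tensors \cite{CFS16}. They proved equality in version I when all dimensions are powers of one integer, and they disproved the original conjecture on a $4$-cycle with $N=2$. Version I was studied further in \cite{HNQ16,GLS24}. Yu used teleportation flows to show that it holds after multiplying all dimensions by $n$, for infinitely many $n$ \cite{Yu21}. These flows require different vertices to act differently, so they do not apply directly to version II.

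For version II, Hastings proved that the ratio of the max-flow to the min-cut tends to $1$ as $N\to\infty$ \cite{Has17}. He observed numerically that the rank deficit of the $4$-cycle depends on $N$ modulo $4$, and he suggested that every network might attain equality for at least one $N>1$. Gesmundo et al. proved that the $4$-cycle has a deficit whenever $N\equiv2,3\pmod 4$, because its rotation symmetry forces a skew-symmetric block of odd size \cite{GLW18}. They found similar deficits on some longer cycles, and proved equality for these examples when $N$ is a square.

This paper shows that, for networks with the same dimension $N$ on all edges, parity of this kind is the only obstacle besides cuts once $N$ is large. We cut the network along a maximal chain of minimum cuts. To each piece between consecutive cuts we attach an integer, its \emph{parity defect}, which is computed from its symmetry group. For all $N$ above a threshold depending on the network, the rank deficit of each such piece equals its parity defect. The whole network then attains its min-cut if and only if all these defects vanish. For every symmetry group, the defect depends only on $N$ modulo $4$ and vanishes for $N\equiv0,1\pmod4$. Hence the conjecture of Calegari et al. holds for every network in all sufficiently large dimensions $N\equiv0,1\pmod4$. This contains the statement suggested by Hastings, and by \cite{GLW18} no dimension $N\equiv2,3\pmod 4$ can be added.

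Several ingredients come from earlier work. Routing tensor factors along classical flows is the method of \cite{CFS16,Yu21}, splitting along minimum cuts is used in \cite{Has17}, and our upper bound extends the argument of \cite{GLW18} from cyclic groups to all symmetry groups. Degenerations of tensor networks are a standard tool \cite{CLVW20}. It is also standard to imitate site-dependent tensors with a single tensor by writing position labels on the bonds \cite{PVWC07}. The difficulty here is that the edges of a minimum cut have no room for labels, so the same basis vectors must serve as labels and as data. We construct a degeneration in which every term that confuses the two disappears.

Section \ref{prelim} gives the definitions, including that of the parity defect. Section \ref{main} proves the upper bound, constructs the degeneration, and ends with the main result, Theorem \ref{mainthm}. Section \ref{om} interprets it in terms of entanglement and treats matrix product states.

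\section{Preliminaries and Notations}\label{prelim}

We write $[n]=\{1,\dots,n\}$. Graphs are finite and may have loops and parallel edges. For a set $Y$ of vertices, $\delta(Y)$ is the number of edges joining $Y$ to its complement.

\subsection{Classical max-flow min-cut theorem}

\begin{thm}[\cite{FF56}]\label{classical}
The maximum value of a flow equals the minimum capacity of a cut. If the capacities are integers, some maximum flow is a sum of unit flows along paths from the source to the sink.
\end{thm}

We also use the following form, obtained by adding a source and a sink. Let every edge of an undirected graph have integer capacity $c$, and let the vertices have integer supplies and demands with equal totals. A real flow meeting them exists if and only if every set $Y$ has net supply at most $c\,\delta(Y)$. In that case there is such a flow consisting of unit paths.

\subsection{Quantum maximum flow and min cut}

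\begin{dfn}
A \emph{network} $\cN=(G,S,T)$ has a finite vertex set $V$. Each vertex $v$ has a \emph{type}, which determines its degree, and numbered \emph{legs} $(v,1),\dots,(v,\deg v)$. Some legs, called \emph{internal}, are joined in pairs $\{h,\bar h\}$ to form the edges of $G$. The remaining legs are \emph{open}. Their set $\partial$ is partitioned into inputs $S$ and outputs $T$.
\end{dfn}

For $Y\subseteq V$ we write $\partial_Y$, $S_Y$, $T_Y$ for the open legs, inputs and outputs at vertices of $Y$.

Fix $N$ and call the elements of $[N]$ \emph{colors}. An \emph{assignment} $\cT$ consists of one tensor in $(\CC^N)^{\otimes d}$ for each type of degree $d$. Placing at each vertex the tensor of its type and contracting all edges gives a matrix $\beta(\cT)$, with rows indexed by $[N]^S$ and columns by $[N]^T$.

\begin{dfn}
The quantum max-flow $QMF(\cN,N)$ is the maximum rank of $\beta(\cT)$. For $X\subseteq V$ let
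\[
\mathrm{cut}(X)=\delta(X)+|T_X|+|S\setminus S_X|.
\]
We put $MC(\cN)=\min_X \mathrm{cut}(X)$, and the quantum min-cut is $QMC(\cN,N)=N^{MC(\cN)}$.
\end{dfn}

With a single type, this is the setting of \cite{CFW10,Has17}. With one type for each degree, it is version II of \cite{CFS16} with equal capacities. The maximum rank is attained on a nonempty Zariski open set of assignments. Since $\beta(\cT)$ factors through every cut, $QMF\le QMC$.

\begin{con}[{\cite[Conjecture C.1]{CFW10}}]
If all vertices have the same type, then $QMF(\cN,N)=QMC(\cN,N)$.
\end{con}

As recalled above, this is false in general. We will determine when it holds for large $N$.

\subsection{Prime factors and the parity defect}

\begin{dfn}
A network is \emph{expanding} if $\delta(Y)+|T_Y|\ge |S_Y|+1$ for all nonempty $Y\subseteq V$. It is \emph{prime of width $k$} if $V\ne\emptyset$, $|S|=|T|=k$, and
\begin{equation}\label{prime}
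\delta(Y)\ge \bigl||S_Y|-|T_Y|\bigr|+1\qquad\text{for all }\emptyset\ne Y\subsetneq V.
\end{equation}
\end{dfn}

Given any network, fix a maximal chain $X_0\subsetneq\dots\subsetneq X_\ell$ of minimizers of $\mathrm{cut}$. Put $X_{-1}=\emptyset$ and $X_{\ell+1}=V$. Let $\cN_i$ be the network induced on $X_i\setminus X_{i-1}$. A leg of $\cN_i$ is an input if it lies in $S$ or is joined to $X_{i-1}$, and an output if it lies in $T$ or is joined to $V\setminus X_i$. We call $\cN_1,\dots,\cN_\ell$ the \emph{prime factors} of $\cN$ for this chain.

\begin{lem}\label{factors}
The networks $\cN_1,\dots,\cN_\ell$ are prime. The network $\cN_{\ell+1}$ is expanding, and so is $\cN_0$ after exchanging its inputs and outputs.
\end{lem}
\begin{proof}
For $Y\subseteq X_i\setminus X_{i-1}$, with the right-hand sides computed in $\cN_i$, we have
\begin{align*}
\mathrm{cut}(X_{i-1}\cup Y)-\mathrm{cut}(X_{i-1})&=\delta(Y)+|T_Y|-|S_Y|,\\
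\mathrm{cut}(X_i\setminus Y)-\mathrm{cut}(X_i)&=\delta(Y)+|S_Y|-|T_Y|.
\end{align*}
For $1\le i\le\ell$, taking $Y=X_i\setminus X_{i-1}$ shows that $\cN_i$ has as many inputs as outputs. All the required inequalities follow from the maximality of the chain.
\end{proof}

Now let $\cN$ be prime. An \emph{automorphism} is a type-preserving permutation $\gamma$ of $V$ such that $(v,i)\mapsto(\gamma v,i)$ carries edges to edges. Let $\Gamma$ be the group of automorphisms. An automorphism that fixes a vertex fixes its neighbors, and $G$ is connected by \eqref{prime}. Hence $\Gamma$ acts freely on vertices and on legs. Put
\[
\Gamma_0=\{\gamma\in\Gamma:\gamma S=S\},\qquad \Gamma_1=\{\gamma\in\Gamma:\gamma S=S\text{ or }\gamma S=T\}.
\]
The elements of $\Gamma_1\setminus\Gamma_0$ are \emph{reversals}. If there are any, we fix one and call it $\rho$. The group $\Gamma$ acts on functions defined on sets of open legs by $(\gamma x)(\gamma h)=x(h)$. In particular it acts on matrices indexed by $[N]^S\times[N]^T=[N]^\partial$, and it fixes $\beta(\cT)$ for every $\cT$.

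\begin{dfn}
For an irreducible character $\chi$ of $\Gamma_0$, put
\[
\nu(\chi)=\frac1{|\Gamma_0|}\sum_{\gamma\in\Gamma_1\setminus\Gamma_0}\chi(\gamma^2),\qquad
m_\chi(N)=\frac1{|\Gamma_0|}\sum_{\gamma\in\Gamma_0}\chi(\gamma)\,N^{k/\ord\gamma}.
\]
The \emph{parity defect} $\Delta(\cN,N)$ is the sum of $\chi(1)$ over all $\chi$ with $\nu(\chi)=-1$ and $m_\chi(N)$ odd.
\end{dfn}

Here $m_\chi(N)$ is the multiplicity of $\chi$ in $(\CC^N)^{\otimes S}$, and $\nu$ is the twisted Frobenius--Schur indicator (see \cite{KM90}). If there is no reversal, then $\Delta=0$.

\section{Quantum maximum flow minimum cut theorem}\label{main}

\subsection{The parity obstruction}

In this subsection $\cN$ is prime of width $k$ and has a reversal $\rho$.

\begin{lem}\label{parity}
Let $\cE\subseteq[N]^S$ be $\Gamma_0$-invariant, and suppose that $\CC^{\cE}\cong\CC^{\rho\cE}$ as $\Gamma_0$-modules. The least corank of a $\Gamma_1$-invariant matrix indexed by $\cE\times\rho\cE$ is the sum of $\chi(1)$ over all $\chi$ with $\nu(\chi)=-1$ and odd multiplicity in $\CC^{\cE}$. In particular,
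\[
QMF(\cN,N)\le N^k-\Delta(\cN,N).
\]
\end{lem}
\begin{proof}
Put $W=\CC^{\cE}$ and $W'=\CC^{\rho\cE}$. Then $W\oplus W'$ is the $\Gamma_1$-module induced from $W$, and a reversal $\gamma$ acts on $W\otimes W'$ by $x\otimes y\mapsto\gamma y\otimes\gamma x$. Let $U_\chi$ be the irreducible module with character $\chi$, and write its induced module as $U_\chi\oplus U'_\chi$, with $U'_\chi=\rho U_\chi$. Then
\[
W=\bigoplus_\chi U_\chi\otimes M_\chi,\qquad W'=\bigoplus_\chi U'_\chi\otimes M_\chi,
\]
with trivial action on the multiplicity spaces $M_\chi$.

Define an involution $\chi\mapsto\chi^\dagger$ by $U'_{\chi^\dagger}\cong U_\chi^*$. Since $W'\cong W\cong W^*$, we have $\dim M_\chi=\dim M_{\chi^\dagger}$. By Schur's lemma, a $\Gamma_0$-invariant matrix has the form $\sum_\chi J_\chi\otimes B_\chi$. Here $J_\chi$ is a nondegenerate tensor spanning the invariants of $U_\chi\otimes U'_{\chi^\dagger}$, and $B_\chi\in M_\chi\otimes M_{\chi^\dagger}$ is arbitrary. The corank is $\sum_\chi\chi(1)\operatorname{corank}B_\chi$.

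If $\chi\ne\chi^\dagger$, invariance under $\rho$ only says that $B_{\chi^\dagger}$ is a fixed nonzero multiple of $B_\chi^{\mathsf T}$. Both can then be invertible. If $\chi=\chi^\dagger$, then $\rho J_\chi=\pm J_\chi$, and $B_\chi$ must be symmetric or skew-symmetric according to the sign. Its least corank is $1$ if it is skew-symmetric of odd size, and $0$ otherwise.

It remains to identify the sign. A reversal $\gamma$ has trace $\chi(\gamma^2)$ on $U_\chi\otimes U'_\chi$. The average of all reversals is $\rho$ composed with the projection onto the $\Gamma_0$-invariants. So $\nu(\chi)$ is the above sign if $\chi=\chi^\dagger$, and is $0$ otherwise.

For the last assertion take $\cE=[N]^S$. The hypothesis holds because $S$ and $T$ are free $\Gamma_0$-sets of equal size.
\end{proof}

The next lemma explains why the modulus $4$ appears for every symmetry group.

\begin{lem}\label{mod4}
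The defect $\Delta=\Delta(\cN,N)$ depends only on $N$ modulo $4$, and it is $0$ if $k$ is odd. Moreover:
\begin{itemize}
\item If $N\equiv0,1\pmod4$, then $\Delta=0$.
\item If $N\equiv2\pmod4$, then $\Delta=0$ unless $\Gamma_0$ is transitive on $S$.
\item If $N\equiv3\pmod4$, then $\Delta=1$ if $\rho^2$ is an odd permutation of $S$, and $\Delta=0$ otherwise.
\end{itemize}
\end{lem}
\begin{proof}
Let $\Lambda_e(x)=\frac1e\sum_{c\mid e}\mu(c)x^{e/c}$ be the necklace polynomial, where $\mu$ is the M\"obius function. It is integer-valued, and $x^j=\sum_{e\mid j}e\Lambda_e(x)$. If $e=2^ae'$ with $e'$ odd, then
\begin{equation}\label{necklace}
e'\Lambda_e(x)=\sum_{c\mid e'}\mu(c)\,\Lambda_{2^a}(x^{e'/c}).
\end{equation}
We have $\Lambda_1(x)=x$. The number $\Lambda_2(x)=x(x-1)/2$ is odd exactly when $x\equiv2,3\pmod4$, and $\Lambda_4(x)=x^2(x^2-1)/4$ is odd exactly when $x\equiv2\pmod 4$. For $a\ge3$ the number $\Lambda_{2^a}(x)=2^{-a}x^{2^{a-1}}(x^{2^{a-1}}-1)$ is even, because $x^{2^{a-1}}\equiv0$ or $1\pmod{2^{a+1}}$. By \eqref{necklace}, the parity of every $\Lambda_e(x)$ depends only on $x$ modulo $4$. For odd $e$ it depends only on $x$ modulo $2$.

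Put $g=|\Gamma_0|$, which divides $k$. Expanding $(x^{k/g})^{g/\ord\gamma}$ in necklace polynomials gives, for every integer $x$,
\begin{equation}\label{frob}
m_\chi(x)=\sum_{e\mid g}\Lambda_e(x^{k/g})\cdot\frac eg\sum_{\gamma\in\Gamma_0:\ \gamma^{g/e}=1}\chi(\gamma).
\end{equation}
A theorem of Frobenius states that $\sum_{\gamma^n=1}\chi(\gamma)$ is an integer multiple of $n$ whenever $\chi$ is a character of a finite group whose order is divisible by $n$ \cite[\S11.2]{Ser77}. So \eqref{frob} is an integer combination of the numbers $\Lambda_e(x^{k/g})$. Its parity depends only on $x^{k/g}$ modulo $4$, and only on $x$ modulo $2$ if $k$ is odd.

At $x=0$ all $m_\chi$ vanish. At $x=1$ only the trivial character occurs, and it has $\nu=1$. This proves the claim for odd $k$ and the first two items, since $k/g\ge2$ when $\Gamma_0$ is not transitive on $S$.

At $x=-1$ we have $(-1)^{k/\ord\gamma}=(-1)^k\sgn(\gamma)$, where $\sgn$ is the sign of the permutation of $S$. So $m_\chi(-1)$ is odd only for $\chi=\sgn$. For $\gamma\in\Gamma_0$ we have $(\rho\gamma)^2=\rho^2(\rho^{-1}\gamma\rho)\gamma$, and $\sgn(\gamma)$ depends only on $\ord\gamma$. Therefore $\nu(\sgn)=\sgn(\rho^2)$, which proves the last item.
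\end{proof}

\subsection{Expanding networks}

For a symmetric $N\times N$ matrix $g$, let $\beta_g(\cT)$ be the contraction with $g$ inserted on every edge.

\begin{lem}\label{degenerate}
Every limit of matrices obtained from matrices $\beta_g(\cT)$ by rescaling rows and columns has rank at most $QMF(\cN,N)$.
\end{lem}
\begin{proof}
If $g$ is invertible, write $g=P^{\mathsf T}P$ and apply $P$ to every leg of every tensor. The ordinary contraction of the new tensors is $P^{\otimes S}\beta_g(\cT)(P^{\otimes T})^{\mathsf T}$. So $\beta_g(\cT)$ has rank at most $QMF(\cN,N)$. This bound is preserved by rescaling and by limits, and invertible $g$ are dense.
\end{proof}

We say that a tensor with legs $\partial$ has \emph{bond dimension at most $D$} if it is a contraction on $G$ with dimension $D$ on each edge and with an \emph{independent} tensor at each vertex. We use two standard facts. First, sending one $r$-dimensional system along each path of a family that uses every edge at most $c$ times gives bond dimension at most $r^c$. This is the teleportation flow of \cite{CFS16,Yu21}. Second, on a connected graph bond dimension is subadditive, as one sees by taking direct sums on the edges.

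\begin{lem}\label{expanding}
If $\cN$ is expanding, then $QMF(\cN,N)=N^{|S|}$ for all sufficiently large $N$.
\end{lem}
\begin{proof}
Put $k=|S|$, $r=\lceil N^{1/(k+1)}\rceil$ and $D=r^k=o(N)$. Give each input capacity $k+1$, and each edge and output capacity $k$. For nonempty $Y$,
\[
(k+1)|S_Y|\le k(|S_Y|+1)\le k(\delta(Y)+|T_Y|).
\]
By Theorem \ref{classical}, some integer flow saturates all inputs. Write each input color with $k+1$ digits in $[r]$, and send one digit along each path of the flow. This gives an injection $[N]^S\to[D]^T$ whose matrix $\psi$ has bond dimension at most $D$.

For large $N$, choose pairwise disjoint sets $R_h\subseteq[N]$ of size $D$, one for each leg $h\notin S$. Let $(A_v)$ be tensors realizing $\psi$, with the index set of each such leg identified with $R_h$, and extended by zero. Let $g$ be the symmetric $0/1$ matrix that pairs the $j$th color of $R_h$ with the $j$th color of $R_{\bar h}$, for all edges $\{h,\bar h\}$ and all $j$. To each type assign the sum of $\varepsilon^{|S_{\{v\}}|}A_v$ over the vertices $v$ of that type.

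By multilinearity, $\beta_g$ is a sum over type-preserving maps $f:V\to V$, where the term $f$ has $A_{f(v)}$ at $v$. Extend $f$ to legs by $f(v,i)=(f(v),i)$. The exponent of $\varepsilon$ in this term is the number of legs $h$ with $f(h)\in S$.

Keep only the columns whose color at each output $h$ lies in $R_h$. Consider a nonzero term with $Y=\{v:f(v)\ne v\}$ nonempty. Let $h$ be an output at $Y$, or the leg at $Y$ of an edge leaving $Y$. The color of $h$ must lie in $R_h$, and $f(h)\ne h$, so $f(h)\in S$. Counting also the inputs outside $Y$, the exponent is at least
\[
|T_Y|+\delta(Y)+k-|S_Y|\ge k+1.
\]
The identity map contributes $\varepsilon^k\psi$. So $\varepsilon^{-k}\beta_g\to\psi$ on these columns as $\varepsilon\to0$, and Lemma \ref{degenerate} applies.
\end{proof}

\subsection{Three bijections}

In this subsection $\cN$ is prime of width $k\ge1$. The outputs now need all $N$ colors, so we can no longer restrict to columns that identify the vertices. Instead we give almost every color three coordinates, and match rows with columns one coordinate at a time. One coordinate carries the data and is compressed on the edges (Lemma \ref{data}). One determines weights that penalize misplaced tensors (Lemma \ref{prices}). One suppresses the automorphisms outside $\Gamma_1$ (Lemma \ref{pairing}). We begin with a symmetric form of flow integrality.

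\begin{lem}\label{routing}
Let $H\le\Gamma_0$, let $a:\partial\to\mathbb Z_{\ge0}$ be $H$-invariant with $a(S)=a(T)$, and let $c$ be a positive integer with $a(S_Y)-a(T_Y)\le c\,\delta(Y)$ for all $Y$. Place tokens $(h,1),\dots,(h,a(h))$ at each open leg $h$. Then there is an $H$-equivariant bijection from input tokens to output tokens, with paths joining each token to its image, such that each edge is used at most $c$ times.
\end{lem}
\begin{proof}
By Theorem \ref{classical} there is a real flow with these supplies, demands and capacities. Average it over $H$. The result vanishes on every edge that is reversed by an element of $H$, and we delete these edges. The remaining graph is a covering of its quotient by $H$, and the flow descends to the quotient. By integrality, there are paths in the quotient that join the orbits of input tokens bijectively to the orbits of output tokens and use each edge at most $c$ times. Take all lifts of these paths. Since $H$ acts freely on vertices, each lift joins a unique token of its first orbit to a unique token of its second.
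\end{proof}

Taking $a=1$, $c=1$ and $H=\Gamma_0$, we fix a $\Gamma_0$-equivariant bijection $\pi:S\to T$ realized by edge-disjoint paths. Let $j^+(Y)$ count the $s\in S_Y$ with $\pi s\notin T_Y$, and let $j^-(Y)$ count the $s\in S\setminus S_Y$ with $\pi s\in T_Y$. Then
\begin{equation}\label{slack}
j^\pm(Y)\le\min\{k,\ \delta(Y)-1\}\qquad\text{for all }\emptyset\ne Y\subsetneq V.
\end{equation}
Indeed $j^++j^-\le\delta(Y)$, which suffices if both numbers are positive. If one is zero, the other equals $||S_Y|-|T_Y||$, and \eqref{prime} applies.

\begin{lem}\label{data}
For every $n\ge 1$ there is a $\Gamma_0$-equivariant family of bijections $\alpha_A:[n]^A\to[n]^{\pi A}$, indexed by $A\subseteq S$, whose matrices have bond dimension at most $D(n)$, where $D(n)=o(n)$. Here the open legs outside $A\cup\pi A$ have dimension $1$.
\end{lem}
\begin{proof}
Put $J=(k+1)^2$ and $r=\lfloor n^{1/J}\rfloor+1$. The base $r$ expansion of $n$ partitions $[n]$ into at most $rJ$ cubes $[r]^j$ with $0\le j<J$. A \emph{box} is a set $A\subseteq S$ together with a choice of cube for each $s\in A$.

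Choose one box in each $\Gamma_0$-orbit, and let $H$ be its stabilizer. Let $a(s)=a(\pi s)$ be the dimension $j$ of the cube at $s$, or $0$ if $s\notin A$. For $\emptyset\ne Y\subsetneq V$, \eqref{slack} gives
\[
a(S_Y)-a(T_Y)\le (k+1)^2j^+(Y)\le k(k+1)\bigl(j^+(Y)+1\bigr)\le k(k+1)\,\delta(Y).
\]
Move the digits according to Lemma \ref{routing}. This is an $H$-equivariant bijection from the box to its copy on $\pi A$, of bond dimension at most $r^{k(k+1)}$. Transport it to the other boxes by $\Gamma_0$. Each $\alpha_A$ is assembled from at most $(rJ)^k$ such maps. So we may take $D(n)=J^kr^{J-1}=O(n^{1-1/J})$.
\end{proof}

Let $\cO$ be the set of $\Gamma_1$-orbits on $\partial$, and put $q=|\cO|\le2k$. In the next lemma, $\omega_0$ will mark the colors that are also used as labels. The numbers $w$ will be exponents of $\varepsilon$ in the tensors, and the numbers $p$ will rescale rows and columns.

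\begin{lem}\label{prices}
For every integer $L\ge1$ there are a finite set $\Omega$, an element $\omega_0\in\Omega$, functions $p_h:\Omega\to\mathbb Z$ depending only on the orbit $\Gamma_1h$ of $h\in\partial$, and a $\Gamma_0$-equivariant family of bijections $\tau_A:\Omega^A\to\Omega^{\pi A}$, with the following property. For each $z=(\omega,\tau_A\omega)\in\Omega^{A\cup\pi A}$ there are integers $w_z(h)$, $h\in A\cup\pi A$, such that:
\begin{itemize}
\item[(P1)] $p_h(\omega_0)=0$ for all $h$, and $w_z(h)=L$ whenever $z(h)=\omega_0$.
\item[(P2)] $w_z(h)\ge p_{h'}(z(h))-1$ for all $h'\in\partial\setminus\Gamma_1h$.
\item[(P3)] The numbers $d_z(h)=w_z(h)-p_h(z(h))$ satisfy $d_z(\pi s)=-d_z(s)$. The $d_z(s)$, $s\in A$, all lie in $[0,L]$ or all lie in $[-L,0]$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\Omega$ consist of $\omega_0$, of level $0$, and of disjoint sets $\Omega_{i,o}$ of level $i$ and size $(2kq)^i$, for $1\le i\le L$ and $o\in\cO$. An element of $\Omega_{i,o}$ is \emph{at home} at the legs in $o$, and $\omega_0$ is at home nowhere. For an element of level $i$ and an open leg $h$, define its value $p_h$ and its \emph{grade} at $h$ as follows.
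\begin{itemize}
\item If it is at home at $h$, then $p_h=L-i+1$ and the grade is $i-1$.
\item Otherwise $p_h=0$ and the grade is $i$. If also $i<L$, we call it a \emph{debtor} at $h$.
\end{itemize}
For $i<L$, grade $i$ contains at most $q(2kq)^i$ debtors and exactly $(2kq)^{i+1}$ other elements. Grade $L$ contains no debtors. So debtors form at most a fraction $1/(2k)$ of each grade.

We construct $\tau_A$ so that $\omega(s)$ and $(\tau_A\omega)(\pi s)$ have the same grade at their respective legs, and so that $\omega$ and $\tau_A\omega$ never both contain a debtor. The numbers of debtors and non-debtors in each grade are the same at all legs. So, after permuting $\Omega$ separately on each orbit in $\cO$, we may treat grades and debtors as independent of the leg for this construction.

Consider the subsets $W\subseteq\Omega$ with a prescribed number of elements in each grade, at most $k$ in total. By the union bound, at most half of them contain a debtor. Hence there is a permutation $W\mapsto W^*$ of these subsets such that $W$ and $W^*$ never both contain a debtor. Fix grade-preserving bijections $b_W:W\to W^*$. If $\omega$ has image $W$, put $(\tau_A\omega)(\pi s)=b_W(\omega(s))$. This is an equivariant family of bijections with the two required properties.

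For $z=(\omega,\tau_A\omega)$, consider a pair $\{s,\pi s\}$ whose entries have grade $i$. If one entry is a debtor, set $d_z=L-i$ at its leg and $d_z=-(L-i)$ at the other leg. Otherwise set $d_z=0$ at both. Define $w_z(h)=p_h(z(h))+d_z(h)$. Then (P3) holds, because all debtors are on the same side.

The partner of a debtor of grade $i$ is at home and has $p_h=L-i$. Thus $w_z\ge0$ everywhere. If $z(h)$ has level $i$ and is not at home at $h$, then $w_z(h)=L-i$; this includes the case $i=L$. This gives (P1). For (P2), either $p_{h'}(z(h))=0$, or $z(h)$ is at home at $h'$. In the second case it is not at home at $h$, so $w_z(h)=L-i=p_{h'}(z(h))-1$.
\end{proof}

For the third bijection, let $C=C_1\sqcup C_2$ be a finite set. For $x\in C^S\sqcup C^T$ put $\supp x=x^{-1}(C_1)$. Given a $\Gamma_1$-invariant function $u$ on $C^S\sqcup C^T$, define
\[
F(z)=u(z|_S)+u(z|_T),\qquad z\in C^\partial .
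\]
Call $z$ \emph{good} if $F(\gamma z)<F(z)$ for all $\gamma\in\Gamma\setminus\Gamma_1$. The set of good $z$ is $\Gamma_1$-invariant.

\begin{lem}\label{pairing}
There is a constant $K$ with the following property. If $|C_1|,|C_2|\ge K$ and $2|\Gamma_0|$ divides $|C_1|$, then there are a $\Gamma_1$-invariant function $u$ with values in $\{0,1,3\}$, $\Gamma_0$-invariant sets $\cX\subseteq C^S$, $\cY\subseteq C^T$, $\cE\subseteq C_2^S$, and a $\Gamma_0$-equivariant bijection $\sigma:\cX\to\cY$ such that:
\begin{itemize}
\item For every $x\in\cX$, the pair $(x,\sigma x)$ is good and $\supp\sigma x=\pi(\supp x)$.
\item If there is no reversal, then $\cX=C^S$, $\cY=C^T$ and $\cE=\emptyset$.
\item If there is a reversal, then $C^S=\cX\sqcup\rho\cY\sqcup\cE$, and all pairs in $\cE\times\rho\cE$ are good.
\end{itemize}
\end{lem}
\begin{proof}
We call the elements of $C^S$ rows and those of $C^T$ columns. Limits are taken as $\min\{|C_1|,|C_2|\}\to\infty$.

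\emph{Step 1: the function $u$.} Put $\eta=1/(4k^2)$, and fix $b$ with $(1-\eta^k)^b<\eta^k/2$. A \emph{random letter} equals each $o\in\cO$ with probability $\eta$, and is blank otherwise. Tag each element of $C$ with a word of $b+1$ letters, numbered $0,\dots,b$. Do this so that, in both $C_1$ and $C_2$, the frequencies of the tags tend to the law of $b+1$ independent random letters.

A row or column $x$ is \emph{$i$-blank} if the $i$th letter of the tag of $x(h)$ is blank for all its legs $h$. It is \emph{$i$-marked} if this letter is $\Gamma_1h$ for all its legs $h$. Let $u(x)=3$ if $x$ is $0$-marked. Otherwise let $u(x)=1$ if $x$ is $i$-marked for some $i\ge1$, and $u(x)=0$ if not. This function is $\Gamma_1$-invariant.

Let $\gamma\in\Gamma\setminus\Gamma_1$. Each of $\gamma S$ and $\gamma T$ meets both $S$ and $T$. Also $\Gamma_1\gamma h\ne\Gamma_1h$ for all $h$, since the action is free. This gives two criteria.
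\begin{itemize}
\item[(G1)] If one half of $z$ is $0$-marked, then $z$ is good. Indeed, neither half of $\gamma z$ is $0$-marked, so $F(\gamma z)\le2$.
\item[(G2)] If for each $i\in\{0,\dots,b\}$ one half of $z$ is $i$-blank, and $F(z)>0$, then $z$ is good. Indeed, both halves of $\gamma z$ contain a blank $i$th letter for each $i$, so $F(\gamma z)=0$.
\end{itemize}

\emph{Step 2: the sets $\cX,\cY,\cE$.} To a row attach the pair $(H,A)$ consisting of its stabilizer in $\Gamma_0$ and its support. Do the same for columns, applying $\pi^{-1}$ to the support. A \emph{stratum} $\theta$ is a $\Gamma_0$-orbit of pairs $(H,A)$ with $H\le\Gamma_0$ and $A\subseteq S$ invariant under $H$. By means of $\pi$, the rows and the columns of stratum $\theta$ form the same number $n_\theta$ of $\Gamma_0$-orbits.

Fix $(H,A)\in\theta$. A uniformly random $H$-invariant row with support $A$ has independent entries on the $k/|H|$ orbits of $H$. With probability $1-o(1)$ these entries are distinct, and then the stabilizer is exactly $H$. So $n_\theta\to\infty$. Call the rows with data exactly $(H,A)$ \emph{representatives}; each orbit of the stratum contains equally many. The \emph{pattern} of a representative is the list of its tags on the orbits of $H$. The frequencies of patterns among representatives tend to the law of $(b+1)k/|H|$ independent random letters. The same holds for columns. In particular, every stratum eventually contains a $0$-marked orbit.

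If $A\ne\emptyset$, the group of cyclic shifts of $C_1$ acts freely on the rows of the stratum. Then $|C_1|$ divides $n_\theta[\Gamma_0:H]$, so $n_\theta$ is even.

If there is no reversal, the three sets are prescribed. Otherwise, for each $\theta$ with $n_\theta$ odd, put one $0$-marked orbit of rows into $\cE$. Then $\cE\subseteq C_2^S$, and $\cE\times\rho\cE$ consists of good pairs by (G1). Split the remaining orbits of rows of each stratum uniformly at random into two equal parts. Put one part into $\cX$ and the other into $\rho\cY$. The reversal $\rho$ maps the columns of a stratum $\theta$ onto the rows of a stratum $\theta'$, so $n_{\theta'}=n_\theta$. Hence $\cX$ and $\cY$ both contain $\lfloor n_\theta/2\rfloor$ orbits of stratum $\theta$.

In either case, choose independently a uniformly random representative of each orbit in $\cX$ and $\cY$. For each stratum this gives a list of rows and a list of columns, of a common length $n'\to\infty$. The number of occurrences of any pattern in a list has variance $O(n')$, and there are boundedly many strata and patterns. By Chebyshev's inequality, we can fix all choices so that the pattern frequencies in every list tend to the law of independent random letters.

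\emph{Step 3: the bijection.} It suffices to match the two lists of each stratum by good pairs. Matched representatives have the same stabilizer, so the matching then extends equivariantly.

We first couple the two limiting laws. For each $i$, a random pattern is $i$-blank with probability at least $1-kq\eta\ge1/2$. It is $i$-marked with probability $\xi=\eta^{k/|H|}\ge\eta^k$. For $i\ge1$, couple the $i$th letters of the row and the column so that at least one side is always $i$-blank. For $i=0$, couple marked with marked, and couple the remaining outcomes so that at least one side is $0$-blank. Take the product of these couplings. Both sides are $0$-marked with probability $\xi$. By (G1) and (G2), the pair fails to be good with probability at most $(1-\xi)^b<\xi/2$.

Match all but $o(n')$ members of the lists in the proportions given by this coupling, and match the rest arbitrarily. At least $(\xi-o(1))n'$ pairs have both sides $0$-marked, and at most $(\xi/2+o(1))n'$ pairs are not good. For each pair that is not good, choose a separate pair with both sides $0$-marked and exchange their columns. Both new pairs are good by (G1).
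\end{proof}

\subsection{Prime networks and the main theorem}

\begin{lem}\label{primelemma}
If $\cN$ is prime of width $k$, then for all sufficiently large $N$,
\[
QMF(\cN,N)=N^k-\Delta(\cN,N).
\]
\end{lem}
\begin{proof}
If $k=0$, tensor powers of one basis vector give $\beta(\cT)=1$. So let $k\ge1$. The upper bound is Lemma \ref{parity}, or is trivial if there is no reversal. We prove the lower bound.

\emph{Step 1: colors.} Put
\[
\lambda=21k,\qquad L=(k+2)\lambda,
\]
and take $\Omega$ from Lemma \ref{prices} and $K$ from Lemma \ref{pairing}. Fix a multiple $K_1\ge K$ of $2|\Gamma_0|$. Write $N=K_1|\Omega|n+K_2$ with $K\le K_2<K+K_1|\Omega|$. Take sets $C_1,C_2$ of sizes $K_1,K_2$, apply Lemma \ref{pairing} to them, and identify
\[
[N]=(C_1\times\Omega\times[n])\sqcup C_2 .
\]
Forgetting the coordinate in $[n]$ sends a color to its \emph{class} in $\cK=(C_1\times\Omega)\sqcup C_2$. As $N\to\infty$ we have $n\to\infty$, while $|\cK|$ stays bounded. We regard $F$ as a function on $\cK^\partial$ through the $C$-coordinates, so $0\le F\le6$. We regard $p_h$ as a function on $\cK$ through the $\Omega$-coordinate, with value $0$ on $C_2$.

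\emph{Step 2: the target matrix.} The rule
\[
(x,\omega,\zeta)\longmapsto(\sigma x,\ \tau_A\omega,\ \alpha_A\zeta),\qquad x\in\cX,\quad A=\supp x,\quad \omega\in\Omega^A,\quad \zeta\in[n]^A,
\]
is a $\Gamma_0$-equivariant bijection from the elements of $[N]^S$ lying over $\cX$ to the elements of $[N]^T$ lying over $\cY$. Let $\Psi$ be its matrix, extended by zero. If there is no reversal, put $B=0$; then $\Psi$ is invertible.

Suppose there is a reversal. Then $\Psi+\rho\Psi$ is $\Gamma_1$-invariant, and it is the matrix of a bijection from $[N]^S\setminus\cE$ to $[N]^T\setminus\rho\cE$. Cancelling these isomorphic summands gives $\CC^{\cE}\cong\CC^{\rho\cE}$. By Lemma \ref{parity}, every $\chi$ with $\nu(\chi)=-1$ has even multiplicity in the module spanned by $[N]^S\setminus\cE$. So its multiplicity in $\CC^{\cE}$ has the parity of $m_\chi(N)$. By Lemma \ref{parity} again, there is a $\Gamma_1$-invariant matrix $B$ on $\cE\times\rho\cE$ of corank $\Delta(\cN,N)$.

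In both cases the matrix
\[
M=\sum_{\gamma\in\Gamma_1}\gamma(\Psi+B)
\]
has rank $N^k-\Delta(\cN,N)$. Indeed, it equals $|\Gamma_0|\Psi$ in the first case and $|\Gamma_0|(\Psi+\rho\Psi)+|\Gamma_1|B$ in the second. We will obtain $M$ as a limit to which Lemma \ref{degenerate} applies.

Call $z\in\cK^\partial$ a \emph{program} if it has the form $((x,\omega),(\sigma x,\tau_A\omega))$ or lies in $\cE\times\rho\cE$. Then $\Psi+B=\sum_z\psi_z$, where $\psi_z$ consists of the entries with classes $z$. Each $\psi_z$ is a copy of the matrix of some $\alpha_A$, or a single entry. So it has bond dimension at most $D(n)$. Define $w_z$ and $d_z$ through the $\Omega$-coordinates, with value $0$ at legs whose class lies in $C_2$. Properties (P1)--(P3) then hold on all of $\partial$.

\emph{Step 3: the tensors.} There are boundedly many programs, and $D(n)=o(n)$. So for large $N$ we can choose pairwise disjoint label sets
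\[
R_{z,h}\subseteq C_1\times\{\omega_0\}\times[n],\qquad |R_{z,h}|=D(n),
\]
for all programs $z$ and internal legs $h$. Let $g$ be the symmetric $0/1$ matrix that pairs the $j$th color of $R_{z,h}$ with the $j$th color of $R_{z,\bar h}$, and has no other nonzero entries. Realize $\psi_z$, under contraction with $g$, by tensors $A_{z,v}$. Each internal leg $h$ of $A_{z,v}$ is supported on $R_{z,h}$, and each open leg $h$ on the class $z(h)$. Put
\[
c(z,v)=\frac{3kF(z)}{|V|}+\sum_{h\in\partial_{\{v\}}}\bigl(w_z(h)-\lambda\bigr).
\]
For $\varepsilon>0$, assign to each type the sum of $\varepsilon^{c(z,v)}A_{z,v}$ over all programs $z$ and all vertices $v$ of that type. In the resulting matrix $\beta_g$, divide each entry with classes $y\in\cK^\partial$ by $\varepsilon^{\Phi(y)}$, where
\[
\Phi(y)=3kF(y)+\sum_{h\in\partial}\bigl(p_h(y(h))-\lambda\bigr).
\]
Since $\Phi$ is a function of $y|_S$ plus a function of $y|_T$, this is a rescaling of rows and columns. We claim that the rescaled matrix tends to $M$ as $\varepsilon\to0$.

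\emph{Step 4: the exponent of a term.} Fix an entry with classes $y$, and expand it by multilinearity. A term chooses a program $z_v$ and a vertex $f(v)$ of the same type for each $v$, and places $A_{z_v,f(v)}$ at $v$. Extend $f$ to legs as before. Consider a nonzero term. Its exponent after rescaling is
\begin{equation}\label{excess}
\sum_v c(z_v,f(v))-\Phi(y)=3k\Bigl(\frac1{|V|}\sum_vF(z_v)-F(y)\Bigr)+\sum_h e(h).
\end{equation}
The last sum runs over all legs, and for a leg $h$ at $v$,
\[
e(h)=\begin{cases}
0,& h\text{ internal},\ f(h)\text{ internal},\\
(k+1)\lambda,& h\text{ internal},\ f(h)\text{ open},\\
\lambda,& h\text{ open},\ f(h)\text{ internal},\\
w_{z_v}(f(h))-p_h(y(h)),& h\text{ open},\ f(h)\text{ open}.
\end{cases}
\]
To justify the second line, note that $g$ vanishes outside the labels. So $z_v(f(h))$ has $\Omega$-coordinate $\omega_0$, and (P1) gives $e(h)=L-\lambda$. In the third line the color at $h$ is a label, so $p_h(y(h))=0$ by (P1). In the fourth line $y(h)=z_v(f(h))$.

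Call $v$ \emph{aligned} if $f(v)\in\Gamma_1v$. For an open leg $h$ at $v$, the definition of $d_z$ and (P2) give
\begin{equation}\label{openlegs}
e(h)=d_{z_v}(f(h))\ \text{ if $v$ is aligned},\qquad e(h)\ge-1\ \text{ otherwise}.
\end{equation}
Finally, the choice of $g$ implies the following for every edge $\{h,\bar h\}$, with ends $v$ and $v'$:
\begin{equation}\label{match}
\text{if $f(h)$ and $f(\bar h)$ are both internal, then $z_v=z_{v'}$ and $f(\bar h)=\overline{f(h)}$.}
\end{equation}

\emph{Step 5: the terms that survive.} We consider two cases.

\emph{Case 1: all $z_v$ equal one program $z$, and $f$ is an automorphism $\gamma$.} Then $y=\gamma^{-1}z$, and the term is an entry of $\gamma^{-1}\psi_z$. If $\gamma\in\Gamma_1$, then $F(y)=F(z)$ and $\sum_h e(h)=\sum_{h\in\partial}d_z(h)=0$, so the exponent is $0$. These terms add up to $M$. If $\gamma\notin\Gamma_1$, then $F(z)-F(y)\ge1$ because $z$ is good. By \eqref{excess} and \eqref{openlegs}, the exponent is at least $3k-2k>0$.

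\emph{Case 2: all other terms.} We show that
\begin{equation}\label{gain}
\sum_h e(h)\ge\lambda-2k.
\end{equation}

Suppose first that no vertex is aligned. Assume that $f$ sends internal legs to internal legs and open legs to open legs. By \eqref{match} and connectivity, $z_v$ is then constant and $f$ carries edges to edges. Moreover, the image of $f$ is closed under adjacency, so $f$ is onto. This would put us in Case 1. Hence some leg falls under the second or third line of the formula for $e$, and has $e(h)\ge\lambda$. Internal legs have $e\ge0$, and the $2k$ open legs have $e\ge-1$. This proves \eqref{gain}.

Now suppose that some vertex is aligned. The aligned vertices are partitioned into the sets
\[
Y=\{v: z_v=z,\ f(v)=\gamma v\},
\]
where $z$ is a program and $\gamma\in\Gamma_1$. None of these sets is $V$. Take a nonempty one, and put $j=\min\{k,\delta(Y)-1\}$. By \eqref{openlegs}, (P3) and \eqref{slack} applied to $\gamma Y$,
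\[
\sum_{h\in\partial_Y}e(h)=\sum_{h\in\partial_{\gamma Y}}d_z(h)\ge-L\max\{j^+(\gamma Y),\,j^-(\gamma Y)\}\ge-Lj .
\]
Let $\{h,\bar h\}$ be an edge with $h$ at $Y$ and $\bar h$ outside $Y$. The leg $f(h)=\gamma h$ is internal. If $f(\bar h)$ were internal too, \eqref{match} would place the vertex of $\bar h$ in $Y$. So $f(\bar h)$ is open and $e(\bar h)=(k+1)\lambda$. There are $\delta(Y)\ge j+1$ such legs $\bar h$. Together with the open legs at $Y$, they contribute at least
\[
(j+1)(k+1)\lambda-j(k+2)\lambda=(k+1-j)\lambda\ge\lambda .
\]
No leg is counted for two different sets $Y$, because $\bar h$ determines $h$. The legs not counted are internal, with $e\ge0$, or open legs at vertices that are not aligned, with $e\ge-1$. This proves \eqref{gain}.

Since $0\le F\le6$, every exponent in Case 2 is at least $\lambda-2k-18k=k>0$. So the rescaled matrix tends to $M$, and Lemma \ref{degenerate} completes the proof.
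\end{proof}

Combining the lemmas gives the main result.

\begin{thm}\label{mainthm}
Let $\cN$ be any network. Let $\cN_1,\dots,\cN_\ell$ be its prime factors for any maximal chain of minimum cuts, with widths $k_1,\dots,k_\ell$, and put $k=MC(\cN)$. There is $N_0=N_0(\cN)$ such that for all $N\ge N_0$,
\[
\max_{1\le i\le\ell}\Delta(\cN_i,N)\,N^{k-k_i}\ \le\ QMC(\cN,N)-QMF(\cN,N)\ \le\ \sum_{i=1}^\ell\Delta(\cN_i,N)\,N^{k-k_i},
\]
where both bounds are $0$ if $\ell=0$. In particular, for $N\ge N_0$:
\begin{enumerate}
\item $QMF(\cN,N)=QMC(\cN,N)$ whenever $N\equiv0,1\pmod4$.
\item In general, equality holds if and only if $\Delta(\cN_i,N)=0$ for all $i$. This condition depends only on $N$ modulo $4$. It holds in all four residue classes if no prime factor has a reversal, for example if the minimum cut is unique.
\item The deficit $QMC-QMF$ is $O(N^{k-2})$.
\end{enumerate}
\end{thm}
\begin{proof}
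A generic assignment attains the maximum rank for $\cN$ and for all of $\cN_0,\dots,\cN_{\ell+1}$ at once. Cutting along the chain gives
\[
\beta(\cT)=(\beta_0\otimes I)(\beta_1\otimes I)\cdots(\beta_{\ell+1}\otimes I),
\]
where $\beta_i$ is the matrix of $\cN_i$ and each identity acts on the edges and open legs that bypass that piece. By Lemmas \ref{factors} and \ref{expanding}, for large $N$ the first factor has full column rank $N^k$ and the last has full row rank $N^k$. By Lemma \ref{primelemma}, the other factors are $N^k\times N^k$ matrices of coranks $\Delta(\cN_i,N)N^{k-k_i}$. The corank of their product lies between the maximum and the sum of these numbers. The three consequences follow from Lemma \ref{mod4}. For the last one, note that a nonzero defect requires $k_i\ge2$.
\end{proof}

\section{Operational meaning of the theorem}\label{om}

Suppose each edge holds a maximally entangled pair of dimension $N$, each input shares such a pair with a source, and each output shares one with a sink. If the vertices project their systems onto the complex conjugates of their tensors, then the source and the sink are left in the state with matrix $\beta(\cT)$. So $QMF$ is the largest Schmidt rank obtainable by rank-one postselection when all nodes of a type must use the same vector. With independent nodes the answer is $QMC$ \cite{CFS16}. Theorem \ref{mainthm} shows that, for large $N$, identical nodes lose rank only through parity. Moreover, one choice of tensors serves all bipartitions.

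\begin{Cor}
Fix a graph with types and numbered legs. For all sufficiently large $N\equiv0,1\pmod4$, a generic assignment gives a state on the open legs whose Schmidt rank equals the quantum min-cut across every bipartition simultaneously.
\end{Cor}
\begin{proof}
Apply Theorem \ref{mainthm} to each of the finitely many bipartitions, and intersect the resulting nonempty Zariski open sets.
\end{proof}

Now consider the oriented cycle with $m\ge3$ vertices of one type. At each vertex the first leg is open, and the second leg is joined to the third leg of the next vertex. The resulting states are the translation-invariant matrix product states with bond and physical dimension $N$.

\begin{Cor}\label{cycle}
For this cycle, any bipartition of its open legs, and all sufficiently large $N$, the deficit $QMC-QMF$ equals $1$ if inputs and outputs alternate around the cycle and either
\[
4\mid m\ \text{ and }\ N\equiv3\pmod4,\qquad\text{or}\qquad m=4\ \text{ and }\ N\equiv2\pmod4 .
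\]
In all other cases the deficit is $0$.
\end{Cor}
\begin{proof}
A prime factor other than the whole cycle is an oriented path, which has no nontrivial automorphism. So there is no deficit unless the cycle itself is prime. Applying \eqref{prime} to two adjacent vertices shows that inputs and outputs must then alternate. Conversely, in the alternating case a proper subset $Y$ consisting of $a\ge1$ arcs has $\delta(Y)=2a$ and $||S_Y|-|T_Y||\le a$. So the cycle is prime, and its deficit is $\Delta$ by Lemma \ref{primelemma}.

Write $m=2d$. The rotation $\rho$ by one step is a reversal, and $\Gamma_0$ is generated by $\rho^2$, which acts on $S$ as a $d$-cycle. Lemma \ref{mod4} settles every case except $d$ even and $N\equiv2\pmod4$.

In that case, if $\chi(\rho^2)=\zeta$, then $\nu(\chi)=\frac1d\sum_{i=0}^{d-1}\zeta^{2i+1}$. This is $-1$ exactly for $\zeta=-1$. The multiplicity of that character is the number of orbits of even size on $[N]^d$, which is the sum of $\Lambda_e(N)$ over the even divisors $e$ of $d$. Write $d=2^bd'$ with $d'$ odd. Since $4\mid N^2$, equation \eqref{necklace} gives $\Lambda_{2^ae'}(N)\equiv\mu(e')\Lambda_{2^a}(N)\pmod 2$. So the multiplicity is congruent modulo $2$ to
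\[
\Bigl(\sum_{e'\mid d'}\mu(e')\Bigr)\Bigl(\sum_{a=1}^b\Lambda_{2^a}(N)\Bigr).
\]
The first factor is odd exactly when $d'=1$. The second is odd exactly when $b=1$, because its terms are odd for $a=1,2$ and even for $a\ge3$. So $\Delta=1$ if $d=2$, and $\Delta=0$ otherwise.
\end{proof}

For $m=4$, Corollary \ref{cycle} proves for all large $N$ the pattern that Hastings observed numerically. Equivalently, the upper bound of \cite[Theorem I.2]{GLW18} is eventually tight. For $N\equiv3\pmod4$ it also gives a deficit on the alternating $2d$-cycle for every even $d$, as suggested by the experiments reported in \cite[Remark II.2]{GLW18}.

\section{Conclusion}

For every network with repeated tensors and equal edge dimensions, we have decided whether the quantum max-flow equals the quantum min-cut in all sufficiently large dimensions. Equality always holds for large $N\equiv0,1\pmod4$, and for the other large $N$ the only obstruction is the parity defect of a prime factor.

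The classification does require a threshold. At $N=2$ the alternating $6$-cycle has a rank deficit \cite[Theorem I.5]{GLW18}, although its parity defect is zero. Our construction gives a very large threshold, which we have not tried to optimize. We do not know whether one is needed when $N\equiv0,1\pmod4$. We also leave open the corresponding classification for repeated tensors with unequal edge dimensions.

\end{document}
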